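# A holonomy obstruction to stable memoryless observers on Lie groups with switching outputs on the real projective space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observers for invariant kinematics on a matrix Lie group are studied when known reference points of a real projective space are measured one at a time. The observers are assumed smooth, *memoryless* (the estimate is their only state) and *regular* (under cyclic switching, their linearization removes every observable error). All non-degenerate gradient-like designs are of this type. Suppose that the group is simple, that the references range over an invariant set, and that some finite list of them determines the state up to exactly one degree of freedom. We prove that such an observer can be Lyapunov stable under arbitrary switching if and only if the group is compact. For pose and homography estimation, the obstruction is present in every open set of references. On $\mathrm{SE}(3)$, every such observer can be driven from arbitrarily small errors to attitude errors arbitrarily close to $\pi$. On $\mathrm{SL}(n)$, $n\ge3$, the error can be driven beyond any bound. In both cases the output errors remain arbitrarily small throughout. For pose estimation from landmarks in a bounded region, three additional states restore stability.

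## I. Introduction

A vehicle that navigates from landmarks seldom sees all of them at once. Its estimator has to remain reliable while measurements come and go, and while those available are too few to determine the state. Kalman-type filters keep track of past measurements through a covariance matrix. Nonlinear observers on Lie groups are attractive partly because they need no such record. The model is the complementary attitude filter [1], which the gradient-like constructions of [2], [3] carry over to general groups. On $\mathrm{SO}(3)$, the filter converges almost globally even when the reference directions vary in time, provided that they are persistently exciting [4]. This analysis has recently been extended to scalar measurements [5].

Much less is known on other groups. Hua, Hamel, Mahony and Trumpf [6] treat landmarks and directions together as points of $\mathbb{RP}^3$, and obtain a pose observer with one innovation term per point. The same construction gives a homography observer on $\mathrm{SL}(3)$ [7]. Both papers point out that the observer can keep running on insufficient data, but they prove stability only locally and for a fixed, sufficient set of references. For such a set, global pose convergence is achieved by hybrid observers [8]. For a changing set of visible landmarks, [9] bounds the pose error over a finite horizon along a given trajectory. Synchronous observers [10], [11] combine corrections through a common Lyapunov function and accommodate intermittent measurements [12], but the navigation designs of this kind use auxiliary states. To our knowledge, the literature leaves open whether an observer with no state beyond its estimate can be stable under arbitrary changes of reference, as it can on $\mathrm{SO}(3)$.

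This paper addresses that question for all smooth memoryless observers that are regular in the sense of Assumption 1 below. Neither equivariance nor a gradient structure is assumed. With one reference measured at a time, the results are as follows.

- On a simple matrix group, a stable observer of this type exists if and only if the group is compact (Theorem 1). Here the references range over an invariant set, and some finite list of them is assumed to leave a one-dimensional ambiguity.
- On $\mathrm{SE}(3)$ none exists, however small the open region containing the landmarks. Periodic switching with arbitrarily long dwell times takes arbitrarily small errors to almost a half-turn (Theorem 2).
- On $\mathrm{SL}(n)$, $n\ge 3$, none exists for any open set of references, and arbitrarily small errors can be made arbitrarily large (Theorem 3).

In these non-compact cases, no choice of cost, metric or gain gives the corrections of a regular memoryless observer a common Lyapunov function of the error. The results concern stability that is uniform over the switching. They exclude neither local stability nor eventual convergence for a fixed switching signal.

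The mechanism is a geometric phase: when the references move slowly around a loop, the momentarily unobservable part of the error need not return to its initial value. Similar drifts are known for redundant manipulators [13] and for dissipative systems with symmetry [14]. The main new step is to show that stability forces a certain linear differential equation to have a positive solution. This equation does not depend on the observer. For simple groups it is analysed using the gradient flow of the norm on an orbit, an idea that goes back to Kempf and Ness [15].

Section II sets up the problem. Section III derives the error transport and the linear equation. Section IV proves the three theorems. Section V gives a stable pose observer with an auxiliary point, Section VI computes the drift of the observer of [6], and Section VII concludes.

## II. Preliminary material

### A. Notation

Let $G$ be a closed connected subgroup of $\mathrm{GL}(n,\mathbb R)$, with Lie algebra $\mathfrak g$. It is called *simple* if $\mathfrak g$ is simple.

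- Matrices carry the inner product $\langle M_1,M_2\rangle=\mathrm{tr}(M_1^\top M_2)$ and its norm $\|\cdot\|$. The orthogonal projection onto $\mathfrak g$ is $\mathbf P$, and $\mathrm{ad}_\xi\eta=[\xi,\eta]$.
- The action of $X\in G$ on $y\in\mathbb{RP}^{n-1}$ is written $Xy$. The Lie algebra of the stabilizer of $y$ is $\mathfrak h_y$.
- For $G=\mathrm{SE}(3)$, a landmark $q\in\mathbb R^3$ is identified with $[q:1]\in\mathbb{RP}^3$, and a direction $v$ with $[v:0]$. An element $\eta\in\mathfrak{se}(3)$ is viewed as the velocity field $\eta(x)=\omega(\eta)\times x+\eta(0)$. The matrix of $x\mapsto\omega\times x$ is $\omega_\times$.

### B. System equations and measurements

The state $X\in G$ and the output $y$ satisfy

$$\dot X=XA,\qquad y=X^{-1}\mathring y. \tag{1}$$

The velocity $A\in\mathfrak g$ is measured and piecewise continuous. The reference $\mathring y(t)$ is known and piecewise constant, with values in a set $\mathcal W\subset\mathbb{RP}^{n-1}$. Such a signal is called a *schedule*. An algorithm that accepts arbitrary sets of simultaneous measurements must in particular handle this case.

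A *memoryless observer* is a system

$$\dot{\hat X}=\hat XA-\Delta(\hat X,A,y,\mathring y)\hat X. \tag{2}$$

The $\mathfrak g$-valued innovation $\Delta$ is required to vanish on the set $\{\hat Xy=\mathring y\in\mathcal W\}$ and to be smooth on a neighbourhood of it. Every smooth differential equation on $G$ that is driven by $(A,y,\mathring y)$ and always admits the solution $\hat X=X$ has this form. The group error and the estimated reference are

$$E=\hat XX^{-1},\qquad e=\hat Xy=E\mathring y.$$

The *output error* is the distance from $e$ to $\mathring y$.

The observer is *stable under switching* if for every $\varepsilon>0$ there is $\varepsilon'>0$ such that $\|E(0)-I\|<\varepsilon'$ implies $\|E(t)-I\|<\varepsilon$ for all $t\geq 0$, for every schedule and every motion with $\|A\|\le1$.

The useless choice $\Delta=0$ is stable in this sense, so some convergence must also be required. At $X=\hat X=I$ and $A=0$, the linearized error system is $\dot\eta=-M(\mathring y)\eta$, where

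$$M(\mathring y)\eta=\frac{d}{dt}\Big|_{t=0}\Delta\big(I,0,\exp(t\eta)\mathring y,\mathring y\big).$$

A *view* is a finite list $s=(\mathring y_1,\dots,\mathring y_m)$ in $\mathcal W$. Its *ambiguity* is $\mathfrak h_s=\bigcap_i\mathfrak h_{\mathring y_i}$. To *show* $s$ with dwell time $\tau$ is to measure its references in order, each for time $\tau$. The linearized error is then multiplied by

$$P_s=e^{-\tau M(\mathring y_m)}\cdots e^{-\tau M(\mathring y_1)},$$

which fixes $\mathfrak h_s$ pointwise.

**Assumption 1 (Regularity).** For every view $s$ and every $\tau>0$, the map induced by $P_s$ on $\mathfrak g/\mathfrak h_s$ has spectral radius less than one.

**Remark 1.** Suppose that $\Delta$ is the gradient, for a right-invariant metric, of an output cost with a non-degenerate minimum at $e=\mathring y$. Then $M(\mathring y)$ is self-adjoint and positive semi-definite for that metric, with kernel $\mathfrak h_{\mathring y}$. Each factor of $P_s$ preserves $\mathfrak h_s^\perp$ and strictly shortens every vector that it does not fix. Hence Assumption 1 holds. This covers the observers of [6], [7], with unit representatives chosen so that $e^\top\mathring y>0$.

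Every observer (2) has solutions with autonomous error dynamics. Indeed, $\partial\Delta/\partial A=0$ when $\hat Xy=\mathring y$. By the implicit function theorem, the equation $A=\Delta(I,A,y,\mathring y)$ therefore has a smooth solution $A=\delta(y,\mathring y)$ for $y$ near $\mathring y$. This solution vanishes at $y=\mathring y$, where it has the same $y$-derivative as $\Delta(I,0,y,\mathring y)$. If

$$\dot E=-\delta(E\mathring y,\mathring y)E, \tag{3}$$

then $\hat X\equiv I$, $X=E^{-1}$ and $A=\delta(E\mathring y,\mathring y)$ solve (1)–(2) with error $E$. It is thus enough to destabilize (3), whose linearization is again $\dot\eta=-M(\mathring y)\eta$. When $\Delta$ depends only on $(e,\mathring y)$, as in [6], [7], equation (3) holds for *every* motion, including rest.

## III. Error transport along slowly varying views

In this section the observer is regular and $\tau>0$ is fixed.

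A *family* consists of views depending smoothly on a point $s$ of a connected manifold $\mathcal S$, together with a smooth nowhere vanishing map $\xi:\mathcal S\to\mathfrak g$ such that $\mathfrak h_s=\mathbb R\xi_s$. By regularity, $1$ is an algebraically simple eigenvalue of $P_s$. There is therefore a unique $\lambda_s\in\mathfrak g^*$, smooth in $s$, with

$$\lambda_sP_s=\lambda_s,\qquad\lambda_s(\xi_s)=1.$$

Along a path $s(r)$, with a prime denoting $d/dr$, consider the scalar *transport equation*

$$\theta'=-\int_0^\theta\lambda\big(e^{t\,\mathrm{ad}_\xi}\xi'\big)\,dt. \tag{4}$$

It is invariant under reparametrization and reversal of the path. Paths may thus be taken stationary near their ends, so that concatenations are smooth.

**Lemma 1.** *Let $J$ be a positive integer, let $\theta$ solve (4) along a smooth path $s:[0,J]\to\mathcal S$, and put $E^*(r)=\exp(\theta(r)\xi_{s(r)})$. Show the views $s(j/N)$, $j=1,\dots,JN$, once each and in order. As $N\to\infty$, the solution of (3) with $E(0)=E^*(0)$ equals $E^*(j/N)+O(1/N)$ during the $j$-th view, uniformly in $j$. The output error and $\delta(E\mathring y,\mathring y)$ are $O(1/N)$ throughout.*

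*Proof.* While $s$ is shown, the flow of (3) fixes $I$ and commutes with right multiplication by $\exp(\mathbb R\xi_s)$. Showing $s$ therefore acts by

$$\exp(\eta)\exp(\theta\xi_s)\longmapsto\exp\big(P_s\eta+O(\|\eta\|^2)\big)\exp(\theta\xi_s). \tag{5}$$

The quadratic form

$$|\eta|_s^2=\sum_{i\ge0}\big\|P_s^i(\eta-\lambda_s(\eta)\xi_s)\big\|^2$$

is smooth in $s$ and positive definite on $\ker\lambda_s$. Along the compact path it satisfies $|P_s\eta|_s\le\kappa|\eta|_s$ for a fixed $\kappa<1$.

Put $h=1/N$, and let the index $j$ on $\xi$, $\lambda$, $P$ and $|\cdot|$ denote evaluation at $r=jh$. Suppose that after $j$ views

$$E=\exp(\nu_j)\exp(\theta_j\xi_j),\qquad\lambda_j(\nu_j)=0,$$

with $\nu_j$ small and $|\theta_j-\theta(jh)|\le1$. This holds for $j=0$ with $\nu_0=0$. The formula for the derivative of the exponential gives

$$\exp(\theta_j\xi_j)=\exp\big(-hW_j+O(h^2)\big)\exp(\theta_j\xi_{j+1}),\qquad W_j=\int_0^{\theta_j}e^{t\,\mathrm{ad}_{\xi_j}}\xi_j'\,dt.$$

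By (5), the error after the next view is $\exp(\zeta)\exp(\theta_j\xi_{j+1})$, where

$$\zeta=P_{j+1}(\nu_j-hW_j)+O(h^2+\|\nu_j\|^2).$$

By the inverse function theorem, $\exp(\zeta)=\exp(\nu_{j+1})\exp(\alpha\xi_{j+1})$ with $\nu_{j+1}\in\ker\lambda_{j+1}$ and $\nu_{j+1}+\alpha\xi_{j+1}=\zeta+O(\|\zeta\|^2)$. Since $\lambda_{j+1}(\nu_j)=O(h\|\nu_j\|)$, it follows that

$$\begin{aligned}
|\nu_{j+1}|_{j+1}&\le\kappa|\nu_j|_j+C\big(h+|\nu_j|_j^2\big),\\
\theta_{j+1}&=\theta_j-h\lambda_j(W_j)+O\big(h^2+|\nu_j|_j^2\big),
\end{aligned}$$

with constants independent of $j$ and $h$.

For small $h$, the first relation gives $|\nu_j|_j\le2Ch/(1-\kappa)$ by induction. The second is then Euler's scheme for (4) with local error $O(h^2)$. Gronwall's inequality yields $\theta_j-\theta(jh)=O(h)$, which also preserves the induction hypothesis.

Finally, each view lasts the fixed time $m\tau$ and starts within $O(h)$ of an element fixing all its references. The same estimates therefore hold during the view. ∎

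Call a family *flat* if there are $s_0\in\mathcal S$ and $c_0>0$ with the following property. For $|c|<c_0$, the solution of (4) starting from $\theta=c$ at $s_0$ exists along every path and returns to $c$ along every loop. Its value $\Theta_c(s)$ then depends only on the endpoint $s$, and is smooth in $(c,s)$. By uniqueness, $\Theta_0=0$ and $\Theta_c>0$ for $c>0$.

The next lemma eliminates $\lambda$, and with it all dependence on the observer.

**Lemma 2.** *Consider a flat family, and let $\Theta=\Theta_c$ with $0<c<c_0$. There is a smooth function $\psi$ on $\mathcal S$ such that, for all tangent vectors $v,w$ at the same point,*

$$d\xi(w)=[\xi,d\xi(v)]\quad\Longrightarrow\quad d\Theta(w)=d\psi(v). \tag{6}$$

*Proof.* The function $H_c=\partial\Theta_c/\partial c$ solves the variational equation of (4) with $H_c(s_0)=1$. It is therefore positive, and

$$d\log H_c(v)=-\lambda\big(e^{\Theta_c\mathrm{ad}_\xi}d\xi(v)\big).$$

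If $d\xi(w)=\mathrm{ad}_\xi\, d\xi(v)$, the integral in (4) can be evaluated:

$$d\Theta(w)=-\lambda\big(e^{\Theta\,\mathrm{ad}_\xi}d\xi(v)-d\xi(v)\big)=d\log H_c(v)-d\log H_0(v).$$

Take $\psi=\log(H_c/H_0)$. ∎

An important case is the *orbit family* of a view $s_0$ with $\mathfrak h_{s_0}=\mathbb R\xi_0$. Here $\mathcal S$ is a closed connected subgroup of $G$ whose Lie algebra contains $\xi_0$, the views are $gs_0$, and $\xi_g=g\xi_0g^{-1}$. Let $L_\eta$ be the left-invariant vector field $g\mapsto g\eta$. Since $d\xi(L_\eta)=g[\eta,\xi_0]g^{-1}$, equation (6) gives

$$L_{[\xi_0,\eta]}\Theta=L_\eta\psi \tag{7}$$

for all $\eta$ in the Lie algebra of $\mathcal S$.

**Lemma 3.** *If the observer is stable under switching, then every family is flat, and $\Theta_c\|\xi\|$ is bounded on $\mathcal S$ for small $c$.*

*Proof.* Choose $b>0$ such that $\exp$ is injective on $\{\|\eta\|\le b\}$. The image of the sphere $\{\|\eta\|=b\}$ is at positive distance from $I$. Fix $s_0$. By stability and Lemma 1, there is $c_0>0$ such that no solution of (4) starting at $s_0$ with $|c|<c_0$ reaches $|\theta|\,\|\xi\|=b$. These solutions thus exist along every path and satisfy $|\theta|\,\|\xi\|<b$.

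Let $f$ be the return map of a loop at $s_0$. It is increasing and fixes $0$. It is analytic on $(-c_0,c_0)$, because the right-hand side of (4) is entire in $\theta$.

If $f$ is not the identity, then $f(c)-c$ has no zero on some interval $(0,c_1]$. After reversing the loop and decreasing $c_1$ if necessary, $f(c)>c$ on this interval. Repeating the loop then carries every $c\in(0,c_1]$ into $(c_1,f(c_1)]$. By Lemma 1, arbitrarily small errors reach a fixed distance from $I$. This contradicts stability. ∎

For the applications to pose and homography, (4) can be made affine.

**Lemma 4.** *Suppose that $\mathrm{ad}_\xi^2\xi'=-\xi'$ along all paths and put $u=\cot(\theta/2)$, or that $\mathrm{ad}_\xi^2\xi'=\xi'$ along all paths and put $u=\coth(\theta/2)$. Then (4) becomes*

$$u'=\lambda(\xi')\,u+\lambda([\xi,\xi']). \tag{8}$$

*Suppose also that the return map of (8) along some loop is not the identity. Then, for every $\varepsilon>0$, some solution of (8) along repetitions of this loop or of its reverse starts with $|u|>1/\varepsilon$ and reaches $|u|<\varepsilon$.*

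*Proof.* In the first case $e^{t\,\mathrm{ad}_\xi}\xi'=\cos t\;\xi'+\sin t\;[\xi,\xi']$. Hence

$$\theta'=-\sin\theta\;\lambda(\xi')-(1-\cos\theta)\,\lambda([\xi,\xi']),$$

and (8) follows from $u'=-\theta'/(1-\cos\theta)$. In the second case, replace $\sin\theta$ by $\sinh\theta$ and $1-\cos\theta$ by $\cosh\theta-1$.

The return map has the form $u\mapsto\alpha u+\beta$ with $\alpha>0$. Reversing the loop if necessary, assume $\alpha\le1$. If $\alpha=1$, start from a large value whose sign is opposite to that of $\beta$. If $\alpha<1$, start from a large value $u_0$ with $u_0u_*\le0$, where $u_*$ is the attracting fixed point. In either case the iterates change sign or tend to zero. The claim follows by continuity along the path. ∎

## IV. Obstructions to stable observer design

### A. Simple Lie groups

**Assumption 2.** The set $\mathcal W$ is $G$-invariant, and some view in $\mathcal W$ has a one-dimensional ambiguity.

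This holds, for example, with $\mathcal W=\mathbb{RP}^{n-1}$ in the following cases. For the identity component of $\mathrm{SO}(p,q)$, $p+q=n\geq 3$, take $n-2$ coordinate axes. For $\mathrm{SL}(2)$, take two distinct points. For $\mathrm{SL}(n)$, $n\ge3$, take the views of Section IV-C.

**Theorem 1.** *Let $G$ be simple, and let Assumption 2 hold. There exists a regular memoryless observer that is stable under switching if and only if $G$ is compact.*

*Proof.* We use Mostow's theorem [16]: a semisimple Lie subalgebra of $\mathfrak{gl}(n,\mathbb R)$ is closed under transposition in a suitable basis of $\mathbb R^n$. A change of basis affects neither regularity nor stability.

*Necessity.* Choose such a basis and let $K=G\cap\mathrm O(n)$, a compact group. Apply Lemmas 2 and 3 to the orbit family, over $\mathcal S=G$, of a view with ambiguity $\mathbb R\xi_0$. They provide $\Theta$ and $\psi$ satisfying (7) and

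$$0<\Theta(g)\le b/\|\xi_g\|. \tag{9}$$

Equation (7) is linear and left-invariant, and $\|\xi_{kg}\|=\|\xi_g\|$ for $k\in K$. We may therefore replace $\Theta(g)$ and $\psi(g)$ by the Haar averages of $\Theta(kg)$ and $\psi(kg)$ over $K$. Both (7) and (9) are preserved, and now $\psi(kg)=\psi(g)$.

At a point $g$, write $\xi=\xi_g$ and $\zeta=g\eta g^{-1}$. Then (7) reads

$$d\Theta([\xi,\zeta]g)=d\psi(\zeta g),\qquad\zeta\in\mathfrak g.$$

Take $\zeta=\xi^\top-\xi$. It belongs to the Lie algebra of $K$, so the right-hand side vanishes. Thus $\Theta$ is constant along the flow

$$g'=[\xi_g,\xi_g^\top]\,g.$$

Along this flow,

$$\xi'=\big[[\xi,\xi^\top],\xi\big],\qquad(\|\xi\|^2)'=2\,\big\|[\xi,\xi^\top]\big\|^2.$$

By (9), $\xi$ is bounded on every trajectory. The trajectory therefore exists for all positive times, and $\|[\xi,\xi^\top]\|^2$ is integrable along it. Hence $\xi$ has a limit point $\xi_\infty$ that is a normal matrix. It has the same eigenvalues $\mu_1,\dots,\mu_n$ as $\xi_0$. Since $\|\xi\|$ is non-decreasing, every starting point $g$ satisfies

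$$\|g\xi_0g^{-1}\|^2\le\|\xi_\infty\|^2=\sum_i|\mu_i|^2.$$

The adjoint orbit of $\xi_0$ is thus bounded. Its span is a non-zero ideal, hence all of $\mathfrak g$, so every adjoint orbit is bounded. If $\mathfrak g$ contained a symmetric matrix $S\ne0$, then $\mathrm{ad}_S$ would be self-adjoint and non-zero, and $e^{t\,\mathrm{ad}_S}$, $t\in\mathbb R$, would be unbounded. Therefore $\mathfrak g\subset\mathfrak{so}(n)$, and $G$ is compact.

*Sufficiency.* This is a local form of the usual argument for the complementary filter. Choose a basis in which $G\subset\mathrm{SO}(n)$. With unit representatives, put

$$\Delta=-(e^\top\mathring y)\,\mathbf P(\mathring ye^\top).$$

This is the gradient of $\tfrac12(1-(e^\top\mathring y)^2)$, so it is regular by Remark 1. Write $E=\exp(\eta)$ near $I$. The inner product is invariant under conjugation by $G$, and so

$$\frac{d}{dt}\frac{\|\eta\|^2}{2}=\langle\eta,\dot EE^{-1}\rangle=(\mathring y^\top E\mathring y)\,(\mathring y^\top\eta E\mathring y).$$

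If the eigenvalues of $\eta$ are $i\phi_j$, the symmetric parts of $E$ and $\eta E$ have eigenvalues $\cos\phi_j$ and $-\phi_j\sin\phi_j$. The derivative is therefore non-positive for small $\eta$, whatever the schedule. ∎

### B. Pose estimation

The group $\mathrm{SE}(3)$ is not simple, and landmarks normally lie in a bounded region. The obstruction is found here by rotating a view about one of its own points.

**Lemma 5.** *Let the observer be regular. Let $K\subset G$ be a Lie subgroup isomorphic to $\mathrm{SO}(3)$, with Lie algebra $\mathfrak k$. Let $s_0$ be a view with one-dimensional ambiguity $\mathbb R\xi_0\subset\mathfrak k$, all of whose $K$-translates are views in $\mathcal W$. If the orbit family over $K$ is flat, then $\lambda_{s_0}$ vanishes on $[\xi_0,\mathfrak k]$.*

*Proof.* After scaling $\xi_0$, choose $\eta_1,\eta_2\in\mathfrak k$ with

$$[\xi_0,\eta_1]=\eta_2,\qquad[\xi_0,\eta_2]=-\eta_1,\qquad[\eta_1,\eta_2]=\xi_0.$$

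Equation (7) gives $L_{\eta_2}\Theta=L_{\eta_1}\psi$, $L_{\eta_1}\Theta=-L_{\eta_2}\psi$ and $L_{\xi_0}\psi=0$. Therefore

$$(L_{\eta_1}^2+L_{\eta_2}^2)\Theta=-[L_{\eta_1},L_{\eta_2}]\psi=0.$$

Multiplying by $\Theta$ and integrating by parts over $K$ shows that $L_{\eta_1}\Theta=L_{\eta_2}\Theta=0$. On the other hand, at $g=I$ equation (4) reads

$$L_\eta\Theta=\lambda_{s_0}\big(e^{\Theta\,\mathrm{ad}_{\xi_0}}\eta-\eta\big).$$

For small $c>0$ one has $0<\Theta(I)<2\pi$. The map $e^{\Theta(I)\mathrm{ad}_{\xi_0}}-1$ is then invertible on $\mathrm{span}(\eta_1,\eta_2)=[\xi_0,\mathfrak k]$, and the claim follows. ∎

Call a solution of (1)–(2) on $[0,T]$ *$\varepsilon$-quiet* if $\|E(0)-I\|<\varepsilon$ and both $\|A\|$ and the output error stay below $\varepsilon$ on $[0,T]$.

**Theorem 2.** *Let $G=\mathrm{SE}(3)$, let $\mathcal W$ contain an open ball $\mathcal B\subset\mathbb R^3$ of landmarks, and consider any regular memoryless observer. There are arbitrarily large dwell times $\tau$ with the following property. For every $\varepsilon>0$, there are a periodic schedule with dwell time $\tau$, made of finitely many landmarks of $\mathcal B$ that are not all collinear, and an $\varepsilon$-quiet solution whose attitude error reaches an angle greater than $\pi-\varepsilon$.*

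*Proof.* Let $\mathcal S$ be the connected manifold of ordered pairs $(q_1,q_2)$ of distinct points of $\mathcal B$. Write $q_2-q_1=l\mathbf n$ with $l>0$ and $|\mathbf n|=1$. The ambiguity of the pair is generated by the rotation $\xi(x)=\mathbf n\times(x-q_1)$. These generators are all conjugate, so $\xi'$ lies in the range of $\mathrm{ad}_\xi$. Since $\mathrm{ad}_\xi^3=-\mathrm{ad}_\xi$, the first case of Lemma 4 applies.

Suppose that, for a given $\tau$, some loop has a non-trivial return map. A large $|u|$ corresponds to $E^*$ near $I$, and a small $|u|$ to a rotation angle near $\pi$. Lemmas 4 and 1 then give the required solution. The schedule is periodic because it repeats one sampled loop. The loop cannot stay on a single line, since $\xi$ would then be constant. The sampled landmarks are therefore not collinear for large $N$.

It remains to exclude the possibility that all return maps are trivial for all sufficiently large $\tau$. Assume that this is so. Let $\mathcal B'$ be the concentric ball with one third of the radius, and take distinct $q_1,q_2\in\mathcal B'$.

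*Step 1: the form of $\lambda$.* Rotations about $q_1$ or about $q_2$ keep the pair inside $\mathcal B$, and the two resulting orbit families are flat. By Lemma 5 and $\lambda(\xi)=1$, one has $\lambda(\eta)=\mathbf n^\top\omega(\eta)$ on $\mathfrak h_{q_1}+\mathfrak h_{q_2}$. This five-dimensional space is the kernel of $\eta\mapsto\mathbf n^\top\eta(q_1)$. Hence, for all large $\tau$, $\lambda$ has the form

$$\eta\longmapsto\alpha\,\mathbf n^\top\omega(\eta)+\beta\,\mathbf n^\top\eta(q_1). \tag{10}$$

*Step 2: long dwell times.* By regularity for a single landmark $q$, the limit $\Pi_q=\lim_{\tau\to\infty}e^{-\tau M(q)}$ exists and is a projection onto $\mathfrak h_q$. Since $\mathfrak h_q$ is the kernel of $\eta\mapsto\eta(q)$, there is a $3\times3$ matrix $\Gamma_q$ such that

$$\omega(\Pi_q\eta)=\omega(\eta)-\Gamma_q\,\eta(q). \tag{11}$$

Normalize $\lambda$ to unit length and take a limit $\mu$ along a sequence $\tau\to\infty$. Then $\mu$ has the form (10) with $(\alpha,\beta)\ne0$, and $\mu=\mu\Pi_{q_2}\Pi_{q_1}$. In particular $\mu=\mu\Pi_{q_1}$. Applied to the translation with velocity $v$, this identity gives

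$$\beta\,\mathbf n^\top v=-\alpha\,\mathbf n^\top\Gamma_{q_1}v\qquad\text{for all }v\in\mathbb R^3.$$

Thus $\alpha\ne0$, and $\mathbf n$ is an eigenvector of $\Gamma_{q_1}^\top$. Every direction $\mathbf n$ occurs as $q_2$ varies. Consequently $\Gamma_q=\sigma_qI_3$ for some scalar $\sigma_q$, for every $q\in\mathcal B'$.

*Step 3: contradiction with regularity.* By (11), the restriction of $\Pi_{q_2}\Pi_{q_1}$ to $\mathfrak h_{q_2}$ acts on angular velocities by the matrix

$$(I_3+\sigma_{q_2}l\,\mathbf n_\times)(I_3-\sigma_{q_1}l\,\mathbf n_\times).$$

Its determinant is $(1+\sigma_{q_1}^2l^2)(1+\sigma_{q_2}^2l^2)$. Being a limit of the maps $P_s$, the product $\Pi_{q_2}\Pi_{q_1}$ has spectral radius at most one. Hence $\sigma_{q_1}=\sigma_{q_2}=0$, that is, $\omega\circ\Pi_{q_i}=\omega$.

Since $\Pi_qe^{-\tau M(q)}=\Pi_q$, it follows that $\omega\circ P_s=\omega$. The eigenvalue $1$ of $P_s$ then has three independent left eigenvectors, whereas regularity makes it simple. ∎

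**Remark 2.** The landmarks of each schedule in Theorem 2 determine the pose. By regularity, the linearized error system is exponentially stable under that same schedule. The excursion is thus a nonlinear effect. The number of landmarks used is allowed to grow as $\varepsilon$ decreases.

Lemma 5 also restricts the design on $\mathrm{SO}(3)$ itself.

**Corollary 1.** *Let $G=\mathrm{SO}(3)$ and $\mathcal W=\mathbb{RP}^2$. Consider the complementary filter $\Delta=(\Lambda(\mathring y\times e))_\times$, with a symmetric positive definite gain $\Lambda$ and unit representatives such that $e^\top\mathring y>0$. If $\Lambda$ is not a multiple of $I_3$, then for all $\tau,\varepsilon>0$ some periodic schedule with dwell time $\tau$ has an $\varepsilon$-quiet solution whose error angle exceeds $\pi-\varepsilon$.*

*Proof.* Identify $\mathfrak{so}(3)$ with $\mathbb R^3$. Then $M(\mathring y)=\Lambda(I_3-\mathring y\mathring y^\top)$ is self-adjoint and positive semi-definite for the metric $\Lambda^{-1}$, so the filter is regular. For a view consisting of one direction $\mathring y$, $\lambda$ is proportional to $\mathring y^\top\Lambda^{-1}$. If $\mathring y$ is not an eigenvector of $\Lambda$, its orbit family is not flat, by Lemma 5. Some loop then has a non-trivial return map, and Lemmas 4 and 1 apply. ∎

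### C. Homography estimation

**Theorem 3.** *Let $G=\mathrm{SL}(n)$ with $n\ge3$, let $\mathcal W\subset\mathbb{RP}^{n-1}$ have non-empty interior, and consider any regular memoryless observer. For all $\tau,\varepsilon>0$, there are a schedule with dwell time $\tau$ and an $\varepsilon$-quiet solution with $\|E(T)\|>1/\varepsilon$.*

*Proof.* After a change of basis, $\mathcal W$ contains the points $[x:z:1]$ of the cylinder $x\in\mathbb R^{n-2}$, $|x|<1$, $|z|<1$. Fix $x_1,\dots,x_n$ in the open unit ball, any $n-1$ of which are affinely independent. Let $\mathcal L$ be the convex open set of affine functions $\ell$ on $\mathbb R^{n-2}$ with $\max_{|x|\le1}|\ell(x)|<1$, and put

$$\mathcal S=\{(x,z,\ell):\ |x|<1,\ \ell\in\mathcal L,\ \ell(x)<z<1\}.$$

Fixing either $\ell\in\mathcal L$ or a point $(x,z)$ of the cylinder gives a non-empty convex slice of this open set. In particular $\mathcal S$ is connected.

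The view at $(x,z,\ell)$ consists of $[x:z:1]$ and the $n$ points $[x_i:\ell(x_i):1]$. The latter form a projective frame of a hyperplane, so an element of the ambiguity acts as a scalar on that hyperplane. The ambiguity is therefore generated by

$$\xi=Q-\frac1nI,\qquad Q=\frac{ab^\top}{b^\top a}.$$

Here $a=(x,z,1)$, and $b$ is defined by $b^\top(\tilde x,\tilde z,1)=\tilde z-\ell(\tilde x)$ for all $(\tilde x,\tilde z)$. Since $|a|,|b|\ge1$, one has $\|Q\|\ge1/(z-\ell(x))$.

If only $(x,z)$ varies, then $Q'=(I-Q)Q'Q$. If only $\ell$ varies, then $Q'=QQ'(I-Q)$. In these two cases, respectively,

$$[\xi,\xi']=-\xi'\qquad\text{and}\qquad[\xi,\xi']=\xi'. \tag{12}$$

The second case of Lemma 4 therefore applies.

Suppose that the conclusion fails for some $\tau$ and $\varepsilon$, and fix $s_0\in\mathcal S$. By Lemma 1,

$$\exp(\theta\xi)=e^{-\theta/n}\big(I+(e^\theta-1)Q\big)$$

is uniformly bounded along all solutions of (4) that start at $s_0$ with $|\theta|$ small enough. Its eigenvalues are $e^{-\theta/n}$ and $e^{(n-1)\theta/n}$, so $\theta$ is uniformly bounded as well.

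These solutions thus exist along every path, and the non-zero ones satisfy $|u|=|\coth(\theta/2)|>1$ throughout. By Lemma 4, all return maps at $s_0$ are trivial, so the family is flat. The bound on $(e^\Theta-1)Q$ gives a constant $C$ such that

$$0<\Theta(x,z,\ell)\le C\,\big(z-\ell(x)\big). \tag{13}$$

By (6) and (12), $\Theta+\psi$ depends only on $\ell$, and $\Theta-\psi$ depends only on $(x,z)$. Hence

$$\Theta=f_1(x,z)+f_2(\ell),$$

with $f_1$ smooth on the whole cylinder. Letting $z\downarrow\ell(x)$ in (13) yields

$$f_1(x,\ell(x))=-f_2(\ell)\qquad\text{for all }|x|<1,\ \ell\in\mathcal L.$$

Constant functions $\ell$ show that $f_1$ does not depend on $x$. Non-constant ones then show that it is locally constant in $z$. So $f_1$ is constant and $f_2=-f_1$. This gives $\Theta=0$, contradicting (13). ∎

## V. Observer design with an auxiliary point

For pose estimation, a small amount of memory removes the obstruction. The design below follows the auxiliary-state idea of [11], and is included to show that the absence of memory is essential in Theorem 2.

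Let the landmark $q(t)$ take values in a ball $\mathcal B$ of diameter $D$. Let $e=Eq\in\mathbb R^3$ be its estimated inertial position, which is computed from the measurement. With gains $k,\gamma>0$ and $\bar q(0)\in\mathcal B$, consider

$$\begin{aligned}
\dot{\bar q}&=k(q-\bar q),\qquad \Omega=\gamma\,(e-\bar q)\times(q-\bar q),\\
\dot{\hat X}&=\hat XA+\begin{bmatrix}\Omega_\times&-\Omega\times\bar q-k(e-q)\\0&0\end{bmatrix}\hat X.
\end{aligned} \tag{14}$$

Let $R_e$ be the rotation part of $E$, and let $\vartheta\in[0,\pi]$ be its angle.

**Proposition 1.** *For every motion and every schedule of landmarks in $\mathcal B$, the function*

$$\mathcal V=\vartheta+\frac{\gamma D}{k}\,|E\bar q-\bar q|$$

*is non-increasing along (14). In particular, (14) is stable under switching. If the schedule is periodic, its landmarks are not all collinear, and $\mathcal V(0)<\pi$, then $E\to I$, eventually at an exponential rate.*

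*Proof.* The point $\bar q$ stays in $\mathcal B$, so $a=q-\bar q$ satisfies $|a|\le D$. Put $w=\bar q-E^{-1}\bar q$, so that $|w|=|E\bar q-\bar q|$. By (14),

$$\frac d{dt}(E^{-1}\bar q)=R_e^\top\big(\dot{\bar q}+k(e-q)\big)=kR_e^\top(e-\bar q)=k(q-E^{-1}\bar q).$$

Also $e-\bar q=R_e(a+w)$. Therefore

$$\dot w=-kw,\qquad\dot R_e=\Omega_\times R_e,\qquad\Omega=\gamma\,\big(R_e(a+w)\big)\times a.$$

When $0<\vartheta<\pi$, let $\mathbf n$ be the axis of $R_e$. Then

$$\dot\vartheta=\mathbf n^\top\Omega\le-\gamma\sin\vartheta\,|\mathbf n\times a|^2+\gamma D|w|.$$

The Lipschitz function $\vartheta(t)$ has zero derivative almost everywhere on the set where it equals $0$ or $\pi$. Hence $\dot{\mathcal V}\le0$ almost everywhere. Stability follows, because $\mathcal V$ is small exactly when $E$ is near $I$, uniformly for $\bar q\in\mathcal B$.

For a periodic schedule, LaSalle's principle applied to the period map shows that the solution approaches solutions with $w=0$ and constant $\vartheta<\pi$. Suppose that $\vartheta>0$ on such a solution. Then $\mathbf n\times a=0$, so $\Omega=0$ and $\mathbf n$ is constant. Since $\dot{\bar q}=ka$, the vector $\mathbf n\times q=\mathbf n\times\bar q$ is constant, and the landmarks are collinear. This is excluded, so $E\to I$.

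Finally, $\bar q$ converges exponentially to a periodic solution. Along that solution, with $R_e=\exp(\phi_\times)$, the linearization at $E=I$ is

$$\dot w=-kw,\qquad\dot\phi=\gamma a_\times^2\phi+\gamma\,w\times a.$$

For $w=0$ one has $\frac d{dt}|\phi|^2=-2\gamma|a\times\phi|^2$. By the same collinearity argument, this cannot vanish over a whole period unless $\phi=0$. The triangular periodic linearization is therefore exponentially stable. ∎

## VI. A worked example

The drift can be computed explicitly for the pose observer of [6]. Let $\mathbf e_3$ be the vertical direction. Consider the views that consist of $\mathbf e_3$ and one landmark $q(r)=\rho(\cos r,\sin r,0)$ on a horizontal circle. Their ambiguity is a change of heading about the landmark:

$$\xi=\begin{bmatrix}\mathbf e_{3\times}&q\times\mathbf e_3\\0&0\end{bmatrix},\qquad\|\xi\|^2=2+\rho^2.$$

The observer is a gradient for the Frobenius inner product. Each factor of $P_s$ is thus self-adjoint and fixes $\xi$, so $\lambda=\langle\xi,\cdot\rangle/\|\xi\|^2$ for all gains and dwell times. Moreover, $\xi'$ is the translation with velocity $q$, and $[\xi,\xi']$ is the translation with velocity $\mathbf e_3\times q$. Equation (8) becomes

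$$\frac d{dr}\cot\frac\theta2=-\frac{\rho^2}{2+\rho^2}.$$

Each tour of the circle lowers $\cot(\theta/2)$ by $2\pi\rho^2/(2+\rho^2)$. For $\rho=10$ this is about $6.16$, while $\cot(2.5^\circ)\approx22.9$. By Lemma 1, if the landmarks on the circle are sufficiently close together, a heading error of $+5^\circ$ about the initial landmark comes arbitrarily close to $180^\circ$ during the fourth tour. This happens with exact measurements and for any motion of the vehicle.

The cause is visible in the plane. A heading error $\theta$ shortens the along-track component of each step between landmarks by the factor $\cos\theta$. The observer removes part of this shortfall by rotating about the origin. Along a circle, these rotations all have the same sense and accumulate.

## VII. Conclusions

The stability of the complementary attitude filter under changing references does not carry over to pose or homography estimation for any smooth, regular, memoryless observer. Among simple groups satisfying Assumption 2, the existence of such a stable observer characterizes compactness. All three results come from the linear equation (6), which stability imposes whatever the innovation term. For pose estimation from landmarks in a bounded region, one auxiliary point suffices to restore stability.

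Observers with a covariance, a bias estimate or a hybrid state are outside the scope of the negative results. Two questions are left open: whether Theorem 1 extends to output spaces whose non-zero ambiguities all have dimension at least two, and whether fewer than three auxiliary states suffice on $\mathrm{SE}(3)$.
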